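# A NOTE ON THE COMPLEXITY OF FINDING THE BEST SHIFTING SEQUENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Shifting algorithms are measured against the best sequence of $n$ experts with at most $k$ shifts in $T$ trials. We study the time needed to find this sequence. For experts on the real line with convex losses, we solve the problem exactly with $\tilde O(Tk)$ arithmetic operations and evaluations of cumulative losses. With a fixed price per shift, $\tilde O(T)$ suffice. For least-squares segmentation of integer data this improves the classical bounds $O(T^2k)$ and $O(T^2)$. We then prove matching lower bounds under the min-plus convolution hypothesis, for polynomially large integer inputs and $k$ any fixed power of $T$ up to $T$. Least squares needs time $(Tk)^{1-o(1)}$. Arbitrary losses need time $(nTk)^{1-o(1)}$ when $n=8$ or $n$ is a fixed power of $T$ up to $T$. The factor $k$ disappears if one extra shift and an arbitrarily small additive error are allowed.

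## 1. SETTING

We use the model of Herbster and Warmuth [8]. Expert $i$ has loss $L(t,i)$ at trial $t=1,\dots,T$. A sequence of experts $\boldsymbol e=e_1,\dots,e_T$ has loss $L(\boldsymbol e)=\sum_tL(t,e_t)$, and $s(\boldsymbol e)$ counts its shifts, the indices $t$ with $e_t\ne e_{t+1}$. Regret bounds for shifting algorithms refer to

$$L^*_k=\min\{L(\boldsymbol e): s(\boldsymbol e)\le k\}.$$

To tune the shifting rate, Bousquet [4] keeps a weight for each expert and each number of shifts. With maxima in place of sums, his recursion becomes the classical dynamic program for $L^*_k$, which takes time $O(nTk)$. We ask whether this table can be avoided.

The best-known case has one expert for each real number $\theta$, with $L(t,\theta)=(y_t-\theta)^2$. This is *least-squares segmentation*, also studied as change-point estimation and as the construction of optimal histograms. Bellman's method solves it in $O(T^2k)$ operations [3, 2, 10]. The version with a fixed price per shift takes $O(T^2)$ [9]. Pruning is often much faster [11, 12, 15, 17], but to our knowledge these worst-case bounds have not been improved. Faster algorithms exist for approximate solutions [7], for costs with the Monge property, which sorted data have [1], and for two experts [5].

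The table below summarizes our results, in bold. The notation $\tilde O$ hides powers of the logarithms of $T$, $n$, the magnitude of the data and the inverse accuracy. The lower bounds are conditional, and their exact ranges are given in Section 4.

| | arbitrary losses | least squares, integer data |
|---|---|---|
| fixed price per shift | $O(nT)$ | $\boldsymbol{\tilde O(T)}$ |
| $k$ shifts, upper bound | $O(nTk)$ | $\boldsymbol{\tilde O(Tk)}$ |
| $k$ shifts, lower bound | $\boldsymbol{(nTk)^{1-o(1)}}$ | $\boldsymbol{(Tk)^{1-o(1)}}$ |
| $k+1$ shifts, loss below $L^*_k+\delta$ | $\boldsymbol{\tilde O(nT)}$ | $\boldsymbol{\tilde O(T)}$ |

## 2. FIXED α

The prior of FIXED-SHARE with rate $0<\alpha\le1-1/n$ is proportional to $e^{-\lambda s(\boldsymbol e)}$, where $\lambda=\ln\frac{(n-1)(1-\alpha)}{\alpha}\ge0$. If losses are negative log-likelihoods, the most probable sequence is therefore the one that attains

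$$V_\lambda=\min_{\boldsymbol e}\ \bigl(L(\boldsymbol e)+\lambda s(\boldsymbol e)\bigr).$$

The Viterbi recursion finds it in time $O(nT)$. We show that convexity makes the dependence on $n$ polylogarithmic, so that the experts may form an extremely fine grid. Throughout, $n,T\ge2$.

**Assumption 1.** *The experts form a set $\Theta$ of real numbers $\theta_1<\dots<\theta_n$, and each $L(t,\cdot)$ is the restriction to $\Theta$ of a finite convex function. Reading $\theta_i$, evaluating*

$$P_t(\theta)=\sum_{r\le t}L(r,\theta),$$

*and performing an arithmetic operation or a comparison each count as one operation.*

### 2.1. Updates for Convex Losses

Let $c(s,t)=\min_{\theta\in\Theta}(P_t(\theta)-P_s(\theta))$ be the loss of the best single expert on trials $s+1,\dots,t$. The main step is to perform many updates of Bellman's recursion at once.

Viewing the optimal loss as a function of $\theta$ is the idea of functional pruning [11, 17], and the linear bound on the number of arcs below is known from [17]. The new point is that, when time runs backwards, an arc that leaves the lower convex hull never returns to it.

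**Lemma 1.** *Under Assumption 1, let $I$ and $J$ be intervals of $\{0,\dots,T\}$ with $\max I<\min J$, and let real numbers $D(s)$, $s\in I$, be given. The values*

$$\min_{s\in I}\ \bigl(D(s)+c(s,t)\bigr),\qquad t\in J,$$

*together with minimizing pairs $(s,\theta)$, can be computed in $O((|I|+|J|)\log T\log^2n)$ operations.*

*Proof.* Put

$$G(\theta)=\min_{s\in I}\bigl(D(s)-P_s(\theta)\bigr),\qquad F_t=G+P_t .$$

We must minimize $F_t$ over $\Theta$ for each $t\in J$.

*Arcs.* The *owner* of $\theta$ is the largest $s$ attaining $G(\theta)$. An *arc* is a maximal interval of $\Theta$ with a single owner. On an arc owned by $s$ we have $F_t=D(s)+P_t-P_s$, which is convex.

For $s<s'$, the difference $(D(s)-P_s)-(D(s')-P_{s'})$ is convex, so it is negative on an interval, possibly empty. Hence three increasing points cannot have owners $s,s',s$. The owners of the arcs thus form a Davenport–Schinzel sequence of order two: neighbours differ, and there is no subsequence $a,b,a,b$ with $a\neq b$. Such a sequence on $|I|$ symbols has length at most $2|I|-1$ [18].

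To compute the arcs, treat the two halves of $I$ recursively and overlay the two partitions of $\Theta$. In each cell two owners compete. The interval where the smaller one wins is a sublevel set of a convex function, and three binary searches find it. The total cost is $O(|I|\log T\log n)$.

*Hidden arcs.* Let $A,B,C$ be arcs, in this order from left to right. Say that $B$ is *hidden between $A$ and $C$ at time $t$* if for every $b\in B$ there are $a\in A$ and $c\in C$ with

$$F_t(b)\ \ge\ \frac{c-b}{c-a}F_t(a)+\frac{b-a}{c-a}F_t(c).\tag{1}$$

Write $m_t(A)=\min_AF_t$, which one binary search computes. We use four facts.

(a) If $B$ is hidden at time $t$, it is hidden at every $t'\le t$ in $J$. Indeed $F_{t'}-F_t=-(P_t-P_{t'})$ is concave, and adding a concave function preserves (1).

(b) If $B$ is hidden at time $t$, then $m_t(B)\ge\min(m_t(A),m_t(C))$, by (1).

(c) If $m_t(B)\ge\max(m_t(A),m_t(C))$, then $B$ is hidden at time $t$. To see this, take for $a$ and $c$ the minimizers of $F_t$ on $A$ and $C$.

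(d) Whether $B$ is hidden at time $t$ can be tested in $O(\log^2n)$ operations. The graphs of $F_t$ over $A$ and $C$ are convex chains separated by a vertical line. Their common lower tangent $\Lambda$ is found by the standard nested binary search (see also [16]). It contains one of the chords in (1) and lies weakly below all of them. So $B$ is hidden exactly when $F_t-\Lambda\ge0$ on $B$. This function is convex on $B$, so one more binary search decides the question.

*The sweep.* Start with the ordered list of all arcs, and let $t$ decrease through $J$. At time $t$, delete arcs one at a time, as long as some arc is hidden between its two current neighbours. By (a) and (b), a deletion does not change the minimum of $F_{t'}$ over the listed arcs for any $t'\le t$. So the list still contains a minimizer of $F_t$.

Let $A_1,A_2,\dots$ be the list after the deletions at time $t$. By (c), $m_t(A_{j-1})\le m_t(A_j)$ implies $m_t(A_j)<m_t(A_{j+1})$. The minimum is therefore attained at the first $j$ with $m_t(A_j)\le m_t(A_{j+1})$, or at the last arc if there is no such $j$. If the list is kept in a balanced tree, binary search finds it in $O(\log T\log n)$ operations.

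It remains to find the deletions. Whenever three arcs become consecutive, we compute the largest time in $J$, not after the current one, at which the middle arc is hidden. By (a) and (d) this takes $O(\log T\log^2n)$ operations. If there is such a time, we file the triple under it. At time $t$ we process the triples filed under $t$, including those filed during this step, and skip any that are no longer consecutive. Each deletion creates at most two triples, so there are $O(|I|)$ triples in all. □

**Theorem 1.** *Under Assumption 1, for every $\lambda\ge0$, a sequence attaining $V_\lambda$ can be found in $O(T\log^2T\log^2n)$ operations. For every $k\ge1$, sequences attaining $L^*_0,\dots,L^*_k$ can be found in $O(kT\log^2T\log^2n)$ operations.*

*Proof.* We have $V_\lambda=D(T)$, where $D(0)=-\lambda$ and

$$D(t)=\lambda+\min_{s<t}\bigl(D(s)+c(s,t)\bigr).\tag{2}$$

We use the usual divide-and-conquer evaluation of such recursions (see [14]). To process an interval of times, split it into halves $I$ and $J$. Process $I$, apply Lemma 1 to update the tentative values on $J$, and then process $J$. Each pair $s<t$ is considered exactly once, at a moment when $D(s)$ is final. Each of the $O(\log T)$ levels costs $O(T\log T\log^2n)$.

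Similarly $L^*_j=D_j(T)$, where $D_j(0)=0$, $D_0(t)=c(0,t)$ and

$$D_j(t)=\min_{s<t}\bigl(D_{j-1}(s)+c(s,t)\bigr).$$

The same procedure computes $D_j$ from $D_{j-1}$. In both cases the stored minimizers give the sequences. □

### 2.2. Applications

We now let every real number be an expert. As in the classical bounds, exact solutions are counted in arithmetic operations.

**Proposition 1.** *For least-squares segmentation of $y_1,\dots,y_T\in\{0,\dots,W\}$, the following hold.*

1. *Sequences attaining $V_\lambda$ and $L^*_k$, $k\ge1$, can be found in $\tilde O(T)$ and $\tilde O(Tk)$ arithmetic operations respectively.*
2. *If $T$ and $W$ are known, the first algorithm can be run on-line at the same total cost. It outputs the optimal value for $y_1,\dots,y_t$ before reading $y_{t+1}$.*
3. *The value $L^*_k$ can be computed to within additive error $1$ in $\tilde O(Tk)$ bit operations.*

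*Proof.* Prefix sums of $y_t$ and $y_t^2$ give $P_t(\theta)$ in constant time. The best expert on an interval is the mean, so we may take for $\Theta$ the fractions in $[0,W]$ with denominator at most $T$.

The algorithm accesses $\Theta$ only by binary searches and by steps to a neighbouring point. Distinct points of $\Theta$ differ by at least $T^{-2}$. A search can therefore bisect the multiples of $T^{-2}$ and round each probe down to $\Theta$. Continued fractions perform this rounding, and find neighbours, in a logarithmic number of operations. This proves (1).

For (2), observe that inequality (1) is unaffected by adding an affine function to $F_t$. Up to such a function, $F_t(\theta)=G(\theta)+t\theta^2$. All deletions in Lemma 1 can thus be computed as soon as $I$ is complete, before the data in $J$ are seen. We then undo them as $t$ increases, and search the restored list when $y_t$ arrives. Each $t$ belongs to $O(\log T)$ of the intervals $J$.

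For (3), take for $\Theta$ the multiples of $1/T$ in $[0,W]$. Rounding the means to $\Theta$ increases the loss by at most $1/(4T)$, and all numbers now have logarithmically many bits. □

**Proposition 2.** *For the absolute loss $|y_t-\theta|$ and real data, sequences attaining $V_\lambda$ and $L^*_k$, $k\ge1$, can be found in $\tilde O(T)$ and $\tilde O(Tk)$ arithmetic operations respectively.*

*Proof.* Take for $\Theta$ the set of data values, which contains a median of every interval. The value $P_t(\theta)$ is determined by $\sum_{r\le t}y_r$ and by the number and the sum of the $y_r\le\theta$ with $r\le t$. A range tree, built in $\tilde O(T)$ operations, returns these in $O(\log^2T)$. □

## 3. TUNING α

One may hope to reach $k$ shifts by adjusting $\alpha$, or equivalently $\lambda$. This can fail because $L^*_k$ need not be convex in $k$. However, one extra shift repairs the failure, whatever the losses. The proof adapts the exchange of paths used for Monge costs in [1].

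**Theorem 2.** *Let the losses lie in $[0,W]$ with $W\ge1$, and let $0<\delta\le1$. From optimal sequences for $O(\log(TW/\delta))$ adaptively chosen values of $\lambda$, one can construct a sequence with at most $k+1$ shifts and loss less than $L^*_k+\delta$. The extra work is $O(T)$ per value of $\lambda$.*

*Proof.* If the sequence returned for $\lambda=0$ has at most $k$ shifts, we are done. For $\lambda=TW+1$ the optimal sequence has no shift. By bisection we obtain $\lambda<\lambda'<\lambda+\delta/T$, a sequence $\boldsymbol e^+$ optimal for $\lambda$ with $k^+>k$ shifts, and a sequence $\boldsymbol e^-$ optimal for $\lambda'$ with $k^-\le k$ shifts. Then

$$L(\boldsymbol e^+)+\lambda k^+=V_\lambda,\qquad L(\boldsymbol e^-)+\lambda k^-\le V_{\lambda'}<V_\lambda+\delta .$$

Let $a(t)$ count the shifts of $\boldsymbol e^+$ within trials $1,\dots,t$, and let $b(t)$ count those of $\boldsymbol e^-$ within trials $t+1,\dots,T$. The sum $a(t)+b(t)$ goes from $k^-$ at $t=0$ to $k^+$ at $t=T$. From $t$ to $t+1$ it increases by at most one, and only if $e^+_t\ne e^+_{t+1}$. So there is a $t$ with $a(t)+b(t)=k$ and $e^+_t\ne e^+_{t+1}$.

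Let $\boldsymbol f$ follow $\boldsymbol e^+$ up to trial $t$ and $\boldsymbol e^-$ afterwards, and let $\boldsymbol g$ do the opposite. Then $s(\boldsymbol f)\le k+1$ and

$$s(\boldsymbol g)\le(k^--b(t))+(k^+-a(t)-1)+1=k^++k^--k .$$

Since $L(\boldsymbol g)\ge V_\lambda-\lambda s(\boldsymbol g)$, we get

$$L(\boldsymbol f)=L(\boldsymbol e^+)+L(\boldsymbol e^-)-L(\boldsymbol g)<V_\lambda-\lambda k+\delta\le L^*_k+\delta .\qquad\square$$

For integer losses, $\delta=1$ gives loss at most $L^*_k$. The cost is $\tilde O(nT)$ in general and $\tilde O(T)$ under Assumption 1.

## 4. LOWER BOUNDS

We now show that without the extra shift the factor $k$ is needed. Time is measured on a word RAM with words of logarithmic length.

**Assumption 2** (min-plus convolution hypothesis). *For every $\varepsilon>0$ there is a $d$ such that no algorithm solves the following problem in time $O(N^{2-\varepsilon})$. Given sequences $X,Y,Z$ indexed by $0,\dots,N-1$ and a threshold $\tau\ge1$, all with values in $\{0,\dots,N^d\}$, decide whether there are $u,v$ with $u+v<N$ and*

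$$X_u+Y_v+Z_{u+v}<\tau.\tag{3}$$

This decision problem has a truly subquadratic algorithm if and only if min-plus convolution has one [6]. We replace entries above $\tau$ by $\tau$, and we give the value $\tau$ to all indices outside $0,\dots,N-1$. Neither change affects the answer.

### 4.1. Arbitrary Losses

Kociumaka and Polak [13] proved lower bounds for shortest paths with a bounded number of edges by letting the number of edges encode an index. We use the same idea. The difficulty here is that no graph restricts the sequence, which may shift to any expert at any time. The next lemma imposes such a restriction through the losses.

Call $0,\dots,T$ the *boundaries*, so that trial $t$ lies between $t-1$ and $t$. A *track* is an interval of boundaries in which some points are marked as entries and some others as exits. Each entry and exit has a price in $\{0,\dots,\tau\}$. A *leg* goes from an entry of a track to a later exit of the same track, and pays both prices. A *route* is a chain of consecutive legs from $0$ to $T$. A *link* is a track whose only marks are a free entry at its first point and a free exit at its last.

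**Lemma 2.** *Suppose that every boundary lies in at most $n$ tracks. In time $\tilde O(nT)$ one can construct losses in $\{0,\dots,6\tau\}$ for $n$ experts such that, for every $K\ge1$, a route with exactly $K$ legs and price less than $\tau$ exists if and only if*

$$L^*_{K-1}<2\tau(T-K)+\tau .$$

*Proof.* Assign the tracks to experts greedily from left to right, so that the tracks of each expert are disjoint. For expert $i$, put $\varphi_i(t)=2\tau-p$ at an entry of price $p$, put $\varphi_i(t)=p$ at an exit of price $p$, and put $\varphi_i(t)=\tau$ elsewhere. Let $o(t,i)=0$ if $t-1$ and $t$ lie in a common track of $i$, and $o(t,i)=1$ otherwise. Define

$$L(t,i)=2\tau+\varphi_i(t)-\varphi_i(t-1)+2\tau\,o(t,i).$$

Consider a sequence made of $h$ constant pieces, where the piece $(s,t,i)$ uses expert $i$ between boundaries $s$ and $t$. Its loss is

$$2\tau(T-h)+\sum_{(s,t,i)}\bigl[(2\tau-\varphi_i(s))+\varphi_i(t)\bigr]+2\tau\sum_to(t,e_t).$$

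A route with $K$ legs thus gives a sequence with at most $K-1$ shifts, whose loss is $2\tau(T-K)$ plus the price of the route.

Conversely, suppose that $h\le K$ and that the loss is less than $2\tau(T-K)+\tau$. All terms in the two sums are nonnegative. Hence $h=K$, every $o(t,e_t)$ vanishes, and every piece has $\varphi_i(s)>\tau>\varphi_i(t)$. So the pieces are legs, and their total price is less than $\tau$. □

**Theorem 3.** *Suppose that Assumption 2 holds, and fix $\varepsilon>0$, $0\le\nu\le1$ and $0<\kappa\le1$. There is a $d$ such that, for losses in $\{0,\dots,T^d\}$,*

1. *no algorithm computes $L^*_k$ for three experts and a given $k$ in time $O(T^{2-\varepsilon})$;*
2. *no algorithm computes $L^*_k$ in time $O(T^{1+\nu+\kappa-\varepsilon})$ on all instances with $n\le8T^\nu$ and $k\le T^\kappa$.*

*Proof.* (1) Let $T=3N$. Take the links $[t-1,t]$ for $1\le t<3N$, $t\ne N$, and two further tracks. The track $[0,2N-1]$ has entries $u$ of price $X_u$ and exits $N+w$ of price $Z_w$. The track $[2N,3N]$ has entries $2N+v$ of price $Y_v$ and a free exit at $3N$. Here $0\le u,v,w<N$.

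Every boundary lies in at most three tracks. A route must use both long tracks, so it is determined by $u,v,w$. It has price $X_u+Y_v+Z_w$ and $N+2+u+v-w$ legs. Lemma 2 with $K=N+2$ therefore decides (3).

(2) Let $M,p,r$ be positive integers with $p^2\le r$. Put $J=Mp(p+1)$ and $U=Mpr$. Cover the pairs $(u,w)\in[0,N)^2$ by $\lceil N/U\rceil^2$ squares $[u_0,u_0+U)\times[w_0,w_0+U)$. For each square we use indices

$$0\le j<J,\qquad0\le\ell<M,\qquad0\le j'<2J,\qquad-p\le a,b<r,$$

and we set

$$u=u_0+j+Mpa,\qquad w=w_0+j'+M(p+1)b,\qquad v=w_0-u_0+\ell+M(p+1)b-Mpa .$$

Then $u+v=w$ if and only if $j'=j+\ell$.

Every pair $(u,w)$ of the square arises with $j'=j+\ell$. Indeed, choose $\ell\equiv(w-w_0)-(u-u_0)\pmod M$. The congruences

$$j\equiv u-u_0\pmod{Mp},\qquad j\equiv w-w_0-\ell\pmod{M(p+1)}$$

agree modulo $M$, which is the greatest common divisor of the moduli. They therefore have a solution $0\le j<J$. The resulting integers $a$ and $b$ are greater than $-(p+1)$ and less than $r$.

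Each square receives its own block of consecutive boundaries. The block consists of $\sigma_0,\dots,\sigma_{J-1}$, then the points $\beta_{\ell,a}$ in lexicographic order, then $\omega_0,\dots,\omega_{2J-1}$. Its tracks are:

- the links $[\sigma_{j-1},\sigma_j]$, $[\beta_{\ell-1,a},\beta_{\ell,a}]$ and $[\omega_{j'-1},\omega_{j'}]$, for $j,\ell,j'\ge1$;
- for each $a$, the track $[\sigma_0,\beta_{0,a}]$, with entries $\sigma_j$ of price $X_u$ and a free exit at $\beta_{0,a}$;
- for each $b$, a track $[\beta_{0,-p},\omega_{2J-1}]$, with entries $\beta_{\ell,a}$ of price $Y_v$ and exits $\omega_{j'}$ of price $Z_w$.

The prices are well defined, because $u$ depends only on $(j,a)$, $v$ only on $(\ell,a,b)$, and $w$ only on $(j',b)$.

Place the blocks side by side, strictly between $0$ and $T$, and add two tracks $[0,T]$. The first has a free entry at $0$ and a free exit at each $\sigma_0$. The second has a free entry at each $\omega_{2J-1}$ and a free exit at $T$. A route then crosses exactly one block, and has the form

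$$0\to\sigma_0\to\dots\to\sigma_j\to\beta_{0,a}\to\dots\to\beta_{\ell,a}\to\omega_{j'}\to\dots\to\omega_{2J-1}\to T .$$

It has price $X_u+Y_v+Z_w$ and $2J+3+j+\ell-j'$ legs. So Lemma 2 with $K=2J+3$ decides (3). Each boundary lies in at most $2(r+p)+4\le4r+4$ tracks, and each block has $\Theta(Mr)$ boundaries.

Finally let $Q=N^{2/(1+\nu+\kappa)}$ and $\xi=\min(\nu,\kappa)$, and choose

$$r=\lceil Q^\nu\rceil,\qquad p=\lfloor Q^{\xi/2}\rfloor,\qquad M=\lceil Q^{\kappa-\xi}\rceil .$$

Since $\max(\nu,\kappa)\le1$, we have $U=O(N)$. It follows that $T=\Theta(Q)$, $k=\Theta(Q^\kappa)$ and $n=O(Q^\nu)$, with $n\le8$ if $\nu=0$. Appending $O(Q)$ trials of zero loss ensures $n\le8T^\nu$ and $k\le T^\kappa$. The construction takes time $\tilde O(Q^{1+\nu})$, and the supposed algorithm takes time $O(Q^{1+\nu+\kappa-\varepsilon})$. Both are $O(N^{2-\varepsilon'})$ for some $\varepsilon'>0$, which contradicts Assumption 2. □

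### 4.2. Square Loss

For least squares we control only one number per trial, and the level of each piece adapts to its endpoints. A different construction is needed.

**Theorem 4.** *Suppose that Assumption 2 holds, and fix $\varepsilon>0$ and $0<\kappa\le1$. There is a $d$ such that no algorithm computes the least-squares value $L^*_k$ to within additive error $1$, in time $O(T^{1+\kappa-\varepsilon})$, on all instances with data in $\{0,\dots,T^d\}$ and $k\le T^\kappa$.*

*Proof.* *Splitting the instance.* Let $U=\lceil N^{2\kappa/(1+\kappa)}\rceil$ and $m=2U$. We make one *block* for each pair $u_0,v_0\in\{-1,U-1,2U-1,\dots\}$ with $u_0,v_0<N-1$. Its prices are $p_{1,0}=p_{2,0}=p_{3,0}=\tau$ and, for $1\le j\le m$,

$$p_{1,j}=X_{u_0+j},\qquad p_{2,j}=Y_{v_0+j},\qquad p_{3,j}=Z_{u_0+v_0+m+1-j}.$$

Let $\Pi$ be the minimum of $p_{1,j_1}+p_{2,j_2}+p_{3,j_3}$ over all blocks and all $j_1,j_2,j_3\in\{0,\dots,m\}$ with $j_1+j_2+j_3=m+1$. Then (3) has a solution if and only if $\Pi<\tau$.

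*The data.* Let $C$ be a sufficiently large absolute integer constant. The constants implied by $O(1/C)$ below are absolute and do not depend on $C$. Put

$$h=C\lceil\sqrt m\rceil,\qquad H=5h^2,\qquad\mu=\frac1{2h},\qquad\delta=\frac1{Cm\tau^2},$$

so that $H\mu^2=5/4$. Let $(\mu_1,\mu_2,\mu_3)=(\mu,-\mu,0)$ and $a_{g,j}=1-\delta(p_{g,j}-p_{g,j-1})$.

For $g=1,2,3$, *zone $g$* of a block is obtained by adding $\mu_g$ to each entry of the *pattern*

$$2,\ -2,\quad a_{g,1},\ a_{g,1},\ -2a_{g,1},\quad\dots,\quad a_{g,m},\ a_{g,m},\ -2a_{g,m}.$$

The block consists of zone 1, $H$ copies of $\mu$, zone 2, $H$ copies of $-\mu$, zone 3, and $9H$ zeros. Its sum is zero. We call the three constant stretches *plateaus*. The data consist of an initial plateau of at least $9H$ zeros, followed by all the blocks.

We take $k=2m+11$. By a suitable choice of the length of the initial plateau, we have both $T=\Theta(N^{2/(1+\kappa)})$ and $k\le T^\kappa$.

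An *atom* is a plateau, one of the pairs $a_{g,j},a_{g,j}$ in a zone, or any other single entry of a zone. The data are constant on each atom. If a sequence uses several experts on an atom, we may use the best of them throughout the atom, and this increases neither the loss nor the number of shifts. So it suffices to consider partitions into at most $k+1$ intervals that are unions of atoms.

An interval with sum $S$ and length $\ell$ has *gain* $S^2/\ell$. The loss of a partition is $\sum_ty_t^2$ minus its total gain. The *score* of a partition into $q+1$ intervals is its total gain minus $3q$.

*Short intervals.* Call an interval *long* if it contains a plateau, and *short* otherwise. The first and last intervals are long. Two successive long intervals are separated by a possibly empty run of short intervals within one zone, where a zone includes its two end boundaries. We call this a *cut* of the zone. A zone has at most one cut. The *value* of a cut is

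$$-3+\sum_{\text{its short intervals}}(S^2/\ell-3).$$

The score is the sum of the values of the cuts and the gains of the long intervals. A cut is *perfect* if its run starts at the beginning of the zone, ends with a negative entry of the pattern, and consists of single atoms.

We claim that a perfect cut has value $-1+O(1/C)$, and that any other cut has value at most $-2+O(1/C)$. If $S'$ is the sum of the pattern over a short interval, then

$$S^2/\ell=S'^2/\ell+2\mu_gS'+\mu_g^2\ell .\tag{4}$$

The partial sums of the pattern are bounded, so over a run the last two terms add up to $O(\mu+\mu^2m)=O(1/C)$. Replacing every $a_{g,j}$ by $1$ changes each partial sum by $O(\delta\tau)$. It therefore changes the total of the terms $S'^2/\ell$ by $O(m\delta\tau)=O(1/C)$.

After this replacement, the quantities $S'^2/\ell-3$ for the successive atoms are

$$1,\ 1,\ -1,\ 1,\ -1,\ \dots,\ -1,\ 1 .$$

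A stretch of consecutive atoms has total $2$ if it starts at the first atom and ends with a negative entry of the pattern. Every other stretch has total at most $1$. An interval of two atoms has $S'=0$, and an interval of three or more has $|S'|\le2$ and $\ell\ge4$. Either contributes at most $-2$. A run containing $i\ge1$ such intervals thus has total at most $2+i-2i\le1$. This proves the claim.

*Long intervals.* The partial sums of the data vanish at $0$ and $T$. They are $O(1+\mu m)$ at boundaries in a zone 1 or 3, and they are $H\mu+O(1+\mu m)$ at boundaries in a zone 2. Moreover $(1+\mu m)/\sqrt H=O(1/C)$, and a long interval has length at least $H$.

Hence a long interval has gain $O(1/C)$ unless exactly one of its ends lies in a zone 2. In that case its gain is at most $5/4+O(1/C)$. If in addition its other end is not in zone 1 or 3 of the same block, then its length is at least $10H$, and its gain is at most $1/8+O(1/C)$.

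Suppose that there is at least one cut. Charge each cut to its block. Charge each long interval to the block of an adjacent cut, choosing a cut of a zone 2 if there is one. A block receives at most six long intervals. Up to $O(1/C)$, its contribution to the score is at most the following.

| cuts in the block | contribution |
|---|---|
| three, all perfect | $5/2-3=-1/2$ |
| three, not all perfect | $5/2-4=-3/2$ |
| zone 2 and one other | $5/4+1/8-2=-5/8$ |
| zone 2 only | $1/4-1=-3/4$ |
| at least one, none in zone 2 | $-1$ |

The partition with no cut has score $0$. So for $C$ large, no partition has positive score. Call a partition *canonical* if it has three perfect cuts in one block and no other cut. Every non-canonical partition with a cut has score at most $-5/8+O(1/C)$.

*Canonical partitions.* Let the run in zone $g$ cover the entries $2,-2$ and the first $j_g$ triples of the pattern. The partition then has $10+2(j_1+j_2+j_3)$ intervals. The pattern sums to zero over each run and over the rest of each zone. The four long intervals therefore have means exactly $0,\mu,-\mu,0$. By (4), the total gain is exactly

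$$2\mu^2(H+3m+2)+24+6\sum_{g=1}^3\sum_{j=1}^{j_g}a_{g,j}^2 ,\tag{5}$$

and the score is $-1/2+O(1/C)$.

A canonical partition has $k+1$ intervals exactly when $j_1+j_2+j_3=m+1$, and its gain is then $3k-1/2+O(1/C)$. Any other partition with $k+1$ intervals has gain at most $3k-5/8+O(1/C)$. A partition with fewer intervals has gain at most $3k-3$. For $C$ large, the optimum is therefore canonical with $j_1+j_2+j_3=m+1$.

For these partitions, expanding the squares turns (5) into

$$\Gamma-12\delta\,(p_{1,j_1}+p_{2,j_2}+p_{3,j_3})+\eta ,$$

where $\Gamma=2\mu^2(H+3m+2)+24+6(m+1)+36\delta\tau$ and $0\le\eta\le6\delta^2(m+1)\tau^2\le\delta$. Consequently

$$\Bigl|L^*_k-\Bigl(\sum_ty_t^2-\Gamma+12\delta\,\Pi\Bigr)\Bigr|\le\delta ,$$

so an estimate of $L^*_k$ with error at most $\delta$ determines the integer $\Pi$.

Finally, multiply the data by $2h/\delta$ and add a constant. This gives nonnegative, polynomially bounded integers. An error of $1$ for the new data is an error of less than $\delta$ for the old. The construction takes time $O(T)$ and the supposed algorithm takes time $O(T^{1+\kappa-\varepsilon})$. Both are $O(N^{2-\varepsilon'})$ for some $\varepsilon'>0$, which contradicts Assumption 2. □

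Under Assumption 2, Proposition 1(3) and the $O(nTk)$ dynamic program thus have optimal exponents throughout the ranges of Theorems 4 and 3. Both reductions use polynomially large numbers, so they do not cover losses in $\{0,1\}$.

## REFERENCES

[1] A. Aggarwal, B. Schieber and T. Tokuyama. Finding a minimum-weight k-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry*, 12:263–280, 1994.

[2] I. E. Auger and C. E. Lawrence. Algorithms for the optimal identification of segment neighborhoods. *Bulletin of Mathematical Biology*, 51:39–54, 1989.

[3] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Communications of the ACM*, 4(6):284, 1961.

[4] O. Bousquet. A note on parameter tuning for on-line shifting algorithms. Manuscript, Max Planck Institute for Biological Cybernetics.

[5] M. Csűrös. Maximum-scoring segment sets. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 1(4):139–150, 2004.

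[6] M. Cygan, M. Mucha, K. Węgrzycki and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1), 2019.

[7] S. Guha, N. Koudas and K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM Transactions on Database Systems*, 31(1):396–438, 2006.

[8] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[9] B. Jackson, J. D. Scargle et al. An algorithm for optimal partitioning of data on an interval. *IEEE Signal Processing Letters*, 12(2):105–108, 2005.

[10] H. V. Jagadish, N. Koudas, S. Muthukrishnan, V. Poosala, K. Sevcik and T. Suel. Optimal histograms with quality guarantees. In *VLDB*, 1998.

[11] N. A. Johnson. A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *Journal of Computational and Graphical Statistics*, 22(2):246–260, 2013.

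[12] R. Killick, P. Fearnhead and I. A. Eckley. Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 107:1590–1598, 2012.

[13] T. Kociumaka and A. Polak. Bellman–Ford is optimal for shortest hop-bounded paths. In *ESA*, 2023.

[14] M. Künnemann, R. Paturi and S. Schneider. On the fine-grained complexity of one-dimensional dynamic programming. In *ICALP*, 2017.

[15] R. Maidstone, T. Hocking, G. Rigaill and P. Fearnhead. On optimal multiple changepoint algorithms for large data. *Statistics and Computing*, 27:519–533, 2017.

[16] M. H. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 23(2):166–204, 1981.

[17] G. Rigaill. A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *Journal de la Société Française de Statistique*, 156(4):180–205, 2015.

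[18] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
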